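\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\VGB}{\texttt{VGB}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\pitil}{\widetilde\pi}
\newcommand{\Vstar}{V^\star}
\newcommand{\Vhat}{\widehat V}
\newcommand{\Cact}{\mathcal C_{\mathrm{act}}}
\newcommand{\Eleaf}{\mathcal E_{\mathrm{leaf}}}
\newcommand{\kleaf}{\kappa_{\mathrm{leaf}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\rt}{\varnothing}

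\title{Backtracking without Conductance:\\
A Short Proof for Value-Guided Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model guided by an imperfect process verifier can still sample
accurately from a reward-tilted distribution, provided that it sometimes erases
tokens. Rohatgi et al.\ proved this for their algorithm \VGB{} by bounding the
conductance of a random walk and invoking Cheeger's inequality. We ask how much
of that machinery is needed.

We prove their main theorem from first principles, using one explicit function
on the tree of prefixes, one application of Cauchy--Schwarz, and an induction
on time. The function is chosen so that the verifier's errors cancel in its
drift. For horizon $H$ and multiplicative error $\kappa$, the proof needs
$\widetilde O(\kappa^2H^2)$ steps, compared with
$\widetilde O(\kappa^4H^2)$ in the original statement. The same induction
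proves their average-case theorem, with $O(\kappa^2H^2\delta^{-2})$ steps in
place of $\widetilde O(\kappa^6H^5\delta^{-4})$.
\end{abstract}

\section{Introduction}

A process verifier scores partial responses, and so can steer a language model
while it generates. Learned verifiers make mistakes, and a decoder that commits
to each token accumulates those mistakes along the response.
\citet{rohatgi} showed that this accumulation is avoidable. Their algorithm
\VGB{}, a weighted version of the random walk of \citet{sj}, appends and erases
tokens at random. It reaches any desired accuracy in polynomial time, even when
every intermediate score is wrong by a constant factor.

\textbf{This paper gives a short, self-contained proof of that guarantee.}
Appendix~\ref{app:related} discusses earlier analyses and the sources of the
ideas we use.

\subsection{The Guarantee: Backtracking Corrects the Verifier}

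\VGB{} walks on the tree of partial responses. If complete responses are scored
exactly, its stationary distribution is proportional to the target on the
leaves. The content of the main theorem of \citet[Theorem~4.1]{rohatgi} is that
the walk approaches this distribution quickly.

\subsection{The Challenge: Proving Fast Convergence Directly}

The existing proof reduces arbitrary cuts of the tree to subtrees and bounds
their conductance. It then cites Cheeger's inequality and the spectral bound on
$\chi^2$-divergence, bounds the initial divergence, and controls the effect of
conditioning on a leaf. The path method of \citet{ds} could replace the
conductance bound and Cheeger's inequality by a Poincar\'e inequality, but the
later steps would remain. Either way, one first proves an inequality for
\emph{all} sets or \emph{all} functions, and then converts it into a statement
about the output.

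\subsection{Our Contributions}

\paragraph{A direct proof of the main theorem (Section~\ref{sec:uniform}).}
We check a local identity for \emph{one} explicit function. An induction then
shows that every node has nearly its full stationary probability, and the
theorem can be read off from this. The proof uses no cuts, eigenvalues,
Dirichlet forms or divergence inequalities, and it cites no mixing theorem.

\paragraph{Average-case errors by the same argument
(Section~\ref{sec:average}).}
\citet[Theorem~4.2]{rohatgi} treat average-case errors by a separate and longer
analysis based on local stationarity. We obtain a stronger bound by changing
the function in our induction.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} recalls the
algorithm and states the results. The complete proof of the main theorem is
Appendix~\ref{app:uniform}, and the extensions are proved in
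Appendix~\ref{app:extensions}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Test-time alignment.}
We fix a prompt and omit it from the notation. Let $\cA$ be a finite set of
actions, $\piref$ a base distribution on $\cA^H$, and
$\tau:\cA^H\to\mathbb R_{\ge0}$ a tilt with $\E_{\piref}[\tau]>0$. The target
is $\pistar(y)\propto\piref(y)\tau(y)$. A prefix $v$ has length $|v|$, parent
$v^-$, and children $va$ for $a\in\cA$. The root $\rt$ has no parent, and the
leaves, which have length $H$, have no children. We write $\piref(v)$ and
$\pistar(v)$ for the probabilities that a response begins with $v$.

\paragraph{Value functions.}
The true value is $\Vstar(v):=\E_{\piref}[\tau(y)\mid y\text{ begins with }v]$,
so that
\begin{equation}\label{eq:marginal}
\pistar(v)=\piref(v)\Vstar(v)/\Vstar(\rt).
\end{equation}
The algorithm can sample from and evaluate $\piref(\cdot\mid v)$, and it can
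evaluate a nonnegative approximation $\Vhat$ of $\Vstar$. The action-level
coverage coefficient is
\[
\Cact:=\max_{va:\,\pistar(va)>0}\frac{\pistar(a\mid v)}{\piref(a\mid v)}
=\max_{va:\,\pistar(va)>0}\frac{\Vstar(va)}{\Vstar(v)}\ \ge\ 1 .
\]
We write $\kappa\ge1$ for the error parameter that \citet{rohatgi} call
$1+\varepsilon_V$. Inequalities between functions or distributions are
pointwise.

\section{Stochastic Backtracking: Guarantees from a Single Induction}
\label{sec:main}

\subsection{The Algorithm: VGB}

\VGB{} starts at $\rt$ and takes $T$ steps. At a prefix $v$, it stays put with
probability $1/2$. Otherwise it moves to a neighbor, chosen with probability
proportional to
\begin{equation}\label{eq:vgb}
\Vhat(v)\ \text{ for the parent }v^-,\qquad
\piref(a\mid v)\,\Vhat(va)\ \text{ for the child }va.
\end{equation}
In the \emph{small-action case}, a move is made by listing all these weights.
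In the \emph{large-action case}, it is simulated using samples from
$\piref(\cdot\mid v)$. As in the original theorem, the simulation assumes that
$\kappa$ and $\Cact$ are known up to constant factors.

\subsection{Guarantees under Uniform Error}\label{sec:uniform}

\begin{assumption}[Uniform error]\label{ass:uniform}
For $1\le|v|\le H$, we have
$\Vstar(v)/\kappa\le\Vhat(v)\le\kappa\Vstar(v)$.
\end{assumption}

\begin{theorem}[Main guarantee]\label{thm:main}
Suppose that Assumption~\ref{ass:uniform} holds and that $\Vhat=\tau$ on the
leaves. Let $\delta\in(0,1]$ and $T\ge8\kappa^2H^2\log(16\kappa H/\delta)$.
Let $\pihat$ be the law of the final state of \VGB{}, and let $\Eleaf$ be the
event that this state is a leaf. Then
\[
\pihat(\Eleaf)\ge\frac1{4\kappa H}
\qquad\text{and}\qquad
D_{\mathsf{TV}}\bigl(\pihat|_{\Eleaf},\pistar\bigr)\le\delta .
\]
The runtime, including all queries to $\piref$ and $\Vhat$, is $O(|\cA|\,T)$ in
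the small-action case and
$O\bigl(\kappa^2\Cact\,T\log(8\kappa HT/\delta)\bigr)$ in the large-action
case.
\end{theorem}

This contains Theorem~4.1 of \citet{rohatgi}, which uses
$T'=\widetilde O(\kappa^4H^2\log\delta^{-1})$ steps and gives leaf probability
$1/(8\kappa H)$. Their large-action implementation also pays $\kappa^2\Cact$
per step, up to logarithms. At our smallest $T$, the total large-action cost is
$\widetilde O(\Cact)\cdot T'$ with only logarithmic factors hidden.

\paragraph{Overview of analysis.}
Let $\mu$ be the stationary distribution. Call
$f_t(v):=1-\Pr[\text{the walk is at $v$ at time $t$}]/\mu(v)$ the
\emph{deficit} at $v$. Each step replaces the deficit by a local average of
itself, and the root never has a positive deficit. So it suffices to find a
positive function, bounded above and below, that shrinks under averaging at
every other node. Such a \emph{barrier} stays above the deficit and forces it
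down.

If $\Vhat=\Vstar$, the depth of the walk is a lazy simple random walk, and a
parabola in the depth is a barrier. For general $\Vhat$, we multiply the
increment of that parabola along each edge by $\Vstar/\Vhat$. The verifier
distorts the weight of the same edge by $\Vhat/\Vstar$, and the two factors
cancel.

The method also covers inexact rewards and stronger notions of distance.

\begin{proposition}[Pointwise accuracy]\label{prop:pointwise}
Suppose that Assumption~\ref{ass:uniform} holds, and that on the leaves it
holds with a constant $\kleaf\le\kappa$. Let
$\pitil(y)\propto\piref(y)\Vhat(y)$ on $\cA^H$. Let $\delta\in(0,1]$ and
$T\ge2\lceil8\kappa^2H^2\log(12\kappa^2H/\delta)\rceil$. In the small-action
case, the law $\pihat$ of the final state satisfies
\[
\pihat(\Eleaf)\ge\frac1{4\kappa\kleaf H}
\qquad\text{and}\qquad
e^{-\delta}\,\pitil\le\pihat|_{\Eleaf}\le e^{\delta}\,\pitil .
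\]
\end{proposition}

In particular, the KL-divergence from $\pihat|_{\Eleaf}$ to $\pitil$ is at most
$\delta$, and the $\chi^2$-divergence is at most $e^\delta-1$. This recovers
the $\chi^2$ and regularized-regret versions of the theorem in Appendix~I of
\citet{rohatgi}.

\subsection{Guarantees under Average-Case Error}\label{sec:average}

\begin{assumption}[Average-case error]\label{ass:average}
The function $\Vhat$ vanishes wherever $\Vstar$ does,\footnote{This condition
is implicit in \citet{rohatgi}, where it is used to bound the normalizing
constant. It cannot be dropped. Take $\piref$ uniform on $\{0,1\}^2$ and
$\tau(y)=\mathbf 1\{y_1=0\}$, and let $\Vhat=\Vstar$ except that $\Vhat(1)=B$.
Both expectations equal $1$, yet the walk reaches the prefix $0$ within $T$
steps with probability at most $T/B$.} and for $1\le h\le H$,
\[
\E_{y\sim\pistar}\biggl[\frac{\Vhat(y_{1:h})}{\Vstar(y_{1:h})}\biggr]\le\kappa,
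\qquad
\E_{y\sim\pistar}\biggl[\frac{\Vstar(y_{1:h})}{\Vhat(y_{1:h})}\biggr]\le\kappa.
\]
\end{assumption}

\begin{theorem}[Coverage guarantee]\label{thm:average}
Suppose that Assumption~\ref{ass:average} holds. Let $\delta\in(0,1]$ and
$T\ge72\kappa^2H^2/\delta^2$. In the small-action case, let $\pihat$ be the law
of the state of \VGB{} at a uniformly random time in $\{1,\dots,T\}$. Then the
runtime is $O(|\cA|\,T)$, and
\[
\Pr_{y\sim\pistar}\biggl[\frac{\pistar(y)}{\pihat(y)}>
\frac{12\kappa^2H}{\delta}\biggr]\le\delta .
\]
\end{theorem}

Theorem~4.2 of \citet{rohatgi} gives this conclusion, with $48$ in place of
$12$, after $\widetilde O(\kappa^6H^5\delta^{-4})$ steps.

\section{Conclusion}

Both guarantees for \VGB{} follow by comparing the deficit of the walk with an
explicit function. Two questions remain.
\begin{itemize}
\item \textbf{Beyond trees.} Our barrier is a sum along the unique path from
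the root. Is there an analogue for the masked-diffusion walk of \citet{jvt},
where tokens can be revealed in many orders?
\item \textbf{Momentum.} Our treatment of the root uses reversibility. Is there
an equally short fixed-time analysis of the non-reversible walk of \citet{hs}?
\end{itemize}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Analyses of the tree walk.}
The walk, its description by edge weights, and the conductance argument are due
to \citet{sj}. The setting and the form of our theorems are those of
\citet{rohatgi}. Among later papers, \citet[Lemma~C.2]{jvt} again argue by tree
conductance, and \citet[Lemma~A.3]{ly} use a weighted form of the
Sinclair--Jerrum bounds. \citet{hs} accelerate the walk by a non-reversible
lifting; as we recall it, their analysis involves hitting times of the root. We
claim no priority for the rate $\kappa^2H^2$ under uniform error, which the
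path method also yields.

\paragraph{Other algorithms and lower bounds.}
\citet{gmr} prove that nearly $H^2$ queries are necessary at constant $\kappa$.
They also survey sequential Monte Carlo methods that use $\widetilde O(H^2)$
queries, including under average-case assumptions. Those results concern
different algorithms and do not bound the output law of \VGB{}.

\paragraph{Sources of the ideas.}
The closest antecedent of our argument is \citet[Lemma~3.5]{hlp}. For a lazy
reversible chain, they bound $P^t(x,y)/\mu(y)$ below by the probability of
hitting $y$ from $x$ by time $t$. Our induction applies the same principle,
with a Foster--Lyapunov drift function \citep{meyn} in place of the hitting
time. Lemma~\ref{lem:root} is a textbook fact, and the device of subdividing
edges appears in \citet{lp}. Lemma~\ref{lem:move} is the known bound for the
independence Metropolis sampler \citep{mengersen}. The function $\Phi$ in
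Appendix~\ref{app:average} is the classical formula for hitting times on a
weighted tree \citep[Chapter~5]{af}. Our contribution is the
barrier~\eqref{eq:barrier}, a variant of that formula that needs no sums over
subtrees, and the observation that one comparison argument proves both
theorems.

\section{Proof of Theorem~\ref{thm:main}: Uniform Error}\label{app:uniform}

\paragraph{Notation.}
Let $\cT$ be the tree of prefixes $v$ with $\pistar(v)>0$. For $v\ne\rt$ in
$\cT$, give the edge $\{v^-,v\}$ the positive weight
\[
w(v):=\frac{\piref(v)\Vhat(v)}{\Vstar(\rt)}
=\pistar(v)\,\frac{\Vhat(v)}{\Vstar(v)},
\]
where the equality is~\eqref{eq:marginal}. Let $d(v)$ be the total weight of
the edges at $v$, let $Z:=\sum_{v\in\cT}d(v)$, and let $\mu:=d/Z$.

Multiplying~\eqref{eq:vgb} by $\piref(v)/\Vstar(\rt)$ gives the weights of the
edges at $v$, and gives $0$ for children outside $\cT$. So the transition
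matrix $P$ of \VGB{} crosses an edge of weight $w$ at $v$ with probability
$w/(2d(v))$. In particular $\mu(u)P(u,v)=\mu(v)P(v,u)$. We write
$Pf(v):=\sum_uP(v,u)f(u)$.

Under $\pistar$, the children of a non-leaf $v$ have total mass $\pistar(v)$,
and each level has total mass $1$. Assumption~\ref{ass:uniform} therefore gives
\begin{equation}\label{eq:basic}
\pistar(v)\le\kappa\,w(v),\qquad d(v)\le2\kappa\,\pistar(v),\qquad
Z=2\sum_{v\ne\rt}w(v)\le2\kappa H .
\end{equation}

\subsection{Convergence of the Walk}

\begin{lemma}[Decay away from the root]\label{lem:decay}
Suppose that Assumption~\ref{ass:uniform} holds. Let
$f_0,f_1,\dots:\cT\to\mathbb R$ satisfy $f_0\le1$, $f_{t+1}=Pf_t$, and
$f_t(\rt)\le0$ for all $t$. Then $f_t\le2e^{-t/(8\kappa^2H^2)}$.
\end{lemma}

\begin{proof}
Define $\varphi(\rt):=0$ and
\begin{equation}\label{eq:barrier}
\varphi(v):=\varphi(v^-)+(H+1-|v|)\,\frac{\pistar(v)}{w(v)} .
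\end{equation}
By~\eqref{eq:basic}, $0\le\varphi\le\kappa H^2$. At a node $v$ of depth
$h\ge1$, the weight of each edge cancels against the increment of $\varphi$
along it:
\[
P\varphi(v)-\varphi(v)
=\frac{(H-h)\sum_{u:\,u^-=v}\pistar(u)-(H+1-h)\,\pistar(v)}{2d(v)}
=-\frac{\pistar(v)}{2d(v)}\le-\frac1{4\kappa}.
\]
This includes the leaves, where $H-h=0$. Put $\psi:=1+\varphi/(\kappa H^2)$ and
$\lambda:=1-1/(8\kappa^2H^2)$. Then $1\le\psi\le2$, and away from the root
$P\psi\le\psi-1/(4\kappa^2H^2)\le\lambda\psi$.

We show by induction that $f_t\le\lambda^t\psi$, which proves the lemma. For
$t=0$ we have $f_0\le1\le\psi$. Given the claim at time $t$, we have
$f_{t+1}=Pf_t\le\lambda^tP\psi\le\lambda^{t+1}\psi$ away from the root, and
$f_{t+1}\le0$ at the root.
\end{proof}

The second lemma holds for arbitrary positive edge weights.

\begin{lemma}[No deficit at the root]\label{lem:root}
For all $t\ge0$, we have $P^t(\rt,\rt)\ge\mu(\rt)$.
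\end{lemma}

\begin{proof}
Insert a midpoint in every edge, giving both halves the weight of that edge,
and extend $d$ to the midpoints. The original nodes have total degree $Z$, and
so do the midpoints. Let $K$ be the walk on this graph that always moves,
choosing an edge in proportion to its weight. From an original node, two steps
of $K$ make one step of $P$. After $t$ steps from $\rt$, the walk $K$ lies in
one of the two classes, say $S$. Reversing paths gives
$d(z)K^t(z,\rt)=d(\rt)K^t(\rt,z)$. By Cauchy--Schwarz,
\[
P^t(\rt,\rt)=\sum_{z\in S}K^t(\rt,z)K^t(z,\rt)
=d(\rt)\sum_{z\in S}\frac{K^t(\rt,z)^2}{d(z)}
\ge\frac{d(\rt)}{\sum_{z\in S}d(z)}=\mu(\rt).\qedhere
\]
\end{proof}

Now consider the deficit
\begin{equation}\label{eq:deficit}
f_t(v):=1-\frac{P^t(\rt,v)}{\mu(v)}=1-\frac{P^t(v,\rt)}{\mu(\rt)} .
\end{equation}
The two expressions agree by reversibility, and the second shows that
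$f_{t+1}=Pf_t$. Also $f_t\le1$, and $f_t(\rt)\le0$ by Lemma~\ref{lem:root}. So
Lemma~\ref{lem:decay} gives
\begin{equation}\label{eq:lower}
P^t(\rt,\cdot)\ \ge\ \bigl(1-2e^{-t/(8\kappa^2H^2)}\bigr)\,\mu .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, small-action case]
Let $\eta:=\delta/(4\kappa H)\le1/4$. By~\eqref{eq:lower} and the choice of
$T$, we have $P^T(\rt,\cdot)\ge(1-\eta/2)\mu$. Hence
\begin{equation}\label{eq:mixture}
\pihat=(1-\eta)\,\mu+\eta\,\rho\quad\text{for some distribution }\rho .
\end{equation}
Since $\Vhat$ is exact on the leaves, each leaf $y\in\cT$ has
$\mu(y)=w(y)/Z=\pistar(y)/Z$. Thus
$\pihat(\Eleaf)\ge(1-\eta)/Z\ge1/(4\kappa H)$. Moreover, $\pihat|_{\Eleaf}$ is
a mixture of $\pistar$ and another distribution, and the latter has weight at
most $\eta/\pihat(\Eleaf)\le\delta$. This bounds the total variation distance.
Each step costs $O(|\cA|)$.
\end{proof}

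\subsection{Implementation for Large Action Spaces}

It remains to make a move without listing the actions.

\begin{lemma}[Simulating one move]\label{lem:move}
Let $q$ and $p\propto q\cdot g$ be distributions on a finite set, with $g\ge0$
and $p\le Mq$. For $\xi\in(0,1)$, one can output a sample whose law is at least
$(1-\xi)p$ using $1+\lceil M\log(1/\xi)\rceil$ draws from $q$ and evaluations
of $g$.
\end{lemma}

\begin{proof}
Start from $z\sim q$. In each round, draw $z'\sim q$ and replace $z$ by $z'$
with probability $\min\{1,g(z')/g(z)\}$, taken to be $1$ if $g(z)=0$. Let $R$
be the kernel of one round, and let $r:=p/q\le M$ on the support of $q$. For
$z\ne z'$, the quantity $p(z)R(z,z')=q(z)q(z')\min\{r(z),r(z')\}$ is symmetric,
so $pR=p$. A proposal $z'$ is accepted with probability at least $r(z')/M$, so
$R(z,\cdot)\ge p/M$ for every $z$. Hence one round turns a law that is at least
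$(1-b)p$ into a law that is at least $(1-b)p+bp/M$. Starting from $b=1$, after
$N$ rounds we may take $b=(1-1/M)^N\le e^{-N/M}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, large-action case]
A move from a leaf is deterministic. At any other $v\in\cT$, the
move~\eqref{eq:vgb} has law $p\propto q\cdot g$, where
\[
q(v^-)=\tfrac12,\quad q(va)=\tfrac12\piref(a\mid v),\qquad
g(v^-)=\Vhat(v),\quad g(va)=\Vhat(va).
\]
At the root, omit the parent and the factor $\frac12$. Define $g^\star$ in the
same way from $\Vstar$. Then $\E_q[g^\star]=\Vstar(v)$, and
$g^\star\le\Cact\Vstar(v)$ on the support of $q$. By
Assumption~\ref{ass:uniform}, $p/q=g/\E_q[g]\le\kappa^2\Cact$.

Make each move by Lemma~\ref{lem:move}, with $M=\kappa^2\Cact$ and
$\xi=\eta/(2T)$. This gives the stated runtime. Every transition within $\cT$
retains at least a $1-\xi$ fraction of its probability under $P$, so
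\[
\pihat\ \ge\ (1-\xi)^T\,P^T(\rt,\cdot)\ \ge\ (1-\eta/2)^2\mu\ \ge\ (1-\eta)\mu .
\]
Thus~\eqref{eq:mixture} holds, and the proof ends as before.
\end{proof}

\begin{remark}[Choice of subroutine]
\citet{rohatgi} make each move with the rejection sampler of
\citet[Lemma~E.1]{fmr}. Run with threshold $4M$, it uses $O(M\log(4/\xi))$
queries, and its output has law exactly $p$ conditionally on an event of
probability at least $1-\xi$. Its law is therefore at least $(1-\xi)p$, and the
proof above applies unchanged to that implementation.
\end{remark}

\section{Proofs of the Extensions}\label{app:extensions}

\subsection{Proof of Proposition~\ref{prop:pointwise}: Pointwise Accuracy}

\begin{proof}
The derivation of~\eqref{eq:lower} did not use exactness on the leaves. Put
$\eta:=\delta/(6\kappa^2H)$ and $t:=\lceil8\kappa^2H^2\log(2/\eta)\rceil$, so
that $T\ge2t$. For every $s\ge0$, \eqref{eq:lower} gives
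$P^{t+s}(\rt,\cdot)\ge(1-\eta)\mu$. Summing over the non-root nodes shows that
$P^{t+s}(\rt,\rt)\le\mu(\rt)+\eta$.

Lemma~\ref{lem:decay} therefore applies to the functions
$v\mapsto P^{t+s}(v,\rt)-\mu(\rt)-\eta$, indexed by $s$. Taking $s=T-t\ge t$
gives $P^T(v,\rt)\le\mu(\rt)+2\eta$. Since $d(\rt)\ge1/\kappa$, we have
$\mu(\rt)\ge1/(2\kappa^2H)$. So for every $v\in\cT$,
\[
1-\eta\ \le\ \frac{\pihat(v)}{\mu(v)}=\frac{P^T(v,\rt)}{\mu(\rt)}
\ \le\ 1+4\kappa^2H\eta .
\]
The ratio of the two bounds is at most $\exp(4\kappa^2H\eta+2\eta)\le e^\delta$.
Both claims follow, because $\mu|_{\Eleaf}=\pitil$ and
$\mu(\Eleaf)\ge1/(\kleaf Z)\ge1/(2\kappa\kleaf H)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:average}: Average-Case Error}
\label{app:average}

\begin{proof}
Under Assumption~\ref{ass:average}, the edge weights on $\cT$ are positive and
the walk never leaves $\cT$. So the description of $P$, Lemma~\ref{lem:root},
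and~\eqref{eq:deficit} remain valid. The first expectation bound gives
$Z\le2\kappa H$.

Let $D(v)$ be the sum of $d(u)$ over the subtree rooted at $v$, including $v$
itself. Define $\Phi(\rt):=0$ and $\Phi(v):=\Phi(v^-)+2D(v)/w(v)$. The edge
weights cancel as before: for $v\ne\rt$,
\[
P\Phi(v)-\Phi(v)=\frac{\sum_{u:\,u^-=v}D(u)-D(v)}{d(v)}=-1 .
\]
Let $F_t:=f_1+\dots+f_t$ be the accumulated deficit. Then $F_t\le\Phi$ by
induction. Indeed, $F_0=0$. Away from the root,
$F_{t+1}=f_1+PF_t\le1+P\Phi=\Phi$. At the root, $F_{t+1}\le0$ by
Lemma~\ref{lem:root}. Consequently
\begin{equation}\label{eq:average}
\pihat=\mu\cdot(1-F_T/T)\ \ge\ \mu\cdot(1-\Phi/T).
\end{equation}

For $y\sim\pistar$, each of the following fails with probability at most
$\delta/3$:
\[
\frac{\pistar(y)}{w(y)}\le\frac{3\kappa}{\delta},\qquad
\sum_{h=1}^H\frac{\pistar(y_{1:h})}{w(y_{1:h})}\le\frac{3\kappa H}{\delta},
\qquad
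\max_{1\le h\le H}\frac{D(y_{1:h})}{\pistar(y_{1:h})}\le\frac{3Z}{\delta}.
\]
For the first two, apply Markov's inequality and the second expectation bound.
For the third, consider the non-root nodes $v$ with
$\pistar(v)<\delta D(v)/(3Z)$ that are minimal in the prefix order. Their
subtrees are disjoint, so their values $D(v)$ sum to at most $Z$. Their masses
$\pistar(v)$ therefore sum to at most $\delta/3$.

Suppose that all three bounds hold. The last two give
\[
\Phi(y)\le2\cdot\frac{3Z}{\delta}\cdot\frac{3\kappa H}{\delta}
\le\frac{36\kappa^2H^2}{\delta^2}\le\frac T2 .
\]
By~\eqref{eq:average} and the first bound,
$\pihat(y)\ge w(y)/(2Z)\ge\delta\,\pistar(y)/(12\kappa^2H)$.
\end{proof}

\end{document}
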